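# Convergence of the Normalized LMS Algorithm with Correlated Gaussian Data: Exact Spectral Conditions and Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The normalized least mean square (NLMS) algorithm is known to converge in mean square for all gains $0<\beta<2$ when its Gaussian input vectors are uncorrelated in time. We allow arbitrary time correlation. The data are zero mean, jointly stationary and Gaussian, with a nonsingular input covariance and at least three weights. We prove that the algorithm is exponentially stable in mean square if and only if $0<\beta<2$ and the input has a bounded spectral density. For these gains, the transient decays faster than every power of time if and only if no nontrivial linear combination of the input entries is a finite sum of sinusoids. The weight mean, weight covariance and mean square error then have finite limits. When the absolutely continuous part of the input has a nonsingular covariance, the negative logarithm of the mean square transient at large times $k$ lies between constant multiples of $k\tau_k^{-1/2}$ and $k\tau_k^{-1/3}$. Here $\tau_k$ is the normalized largest eigenvalue of the covariance of $k$ successive inputs. Both exponents are attained.**

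## I. Introduction

The normalized least mean square (NLMS) algorithm of Nagumo and Noda [1] is attractive because its admissible gains do not depend on the input power. Tarrab and Feuer [2, Proposition 3.1] made this precise for Gaussian inputs that are uncorrelated in time. They showed that the recursions for the weight mean and covariance are asymptotically stable whenever $0<\beta<2$. These recursions are time invariant, so the convergence is exponential. Their bound on the forcing term requires at least three weights. Closed-form analyses for independent inputs were also given by Bershad [3] and, for complex data, by Al-Naffouri, Moinuddin and Ali [4].

Independence fails for a tapped delay line, and much work has gone into removing it. Bitmead and Anderson [5] obtained almost sure exponential convergence for dependent inputs. This does not control ensemble averages, which can behave very differently from typical runs [6], [7]. The closest work on moments is that of Guo [8]. He proved exponential stability of a regularized NLMS algorithm under a conditional excitation condition, which is also necessary under additional restrictions on the dependence. For small gains, Guo, Ljung and Wang [9] characterized LMS stability for a class of stably filtered mixing signals. Durmus *et al.* [10] treated small gains and Markov data satisfying a drift condition, including Gaussian autoregressions.

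The present work extends the result of [2] to stationary Gaussian data with any time correlation, over the whole gain interval. No mixing, Markov or ergodicity assumption is made. With at least three weights and a nonsingular input covariance, we find the exact spectral conditions for exponential and for superpolynomial decay. In particular, every band-limited input with bounded spectral density gives exponential stability, although it is perfectly predictable. On the other hand, a single spectral line or unbounded spectral peak destroys exponential stability at every gain, even in the presence of white noise. To our knowledge, these characterizations and the rates below are new.

Section II sets up the problem, and Section III proves the convergence results. Section IV determines the order of the decay in two special cases, which show that the general rate bounds are sharp. Section V concludes the paper. Three technical proofs are placed in the appendices.

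## II. The Normalized LMS Algorithm with Correlated Data

Given inputs $X_k\in\mathbb R^n$, desired responses $d_k$ and a deterministic initial weight $W_0$, the algorithm is

$$W_{k+1}=W_k+\beta\,\frac{X_k(d_k-X_k^TW_k)}{X_k^TX_k}. \tag{2.1}$$

The following assumption is in force throughout.

*Assumption 1:* The sequence $\{(X_k,d_k)\}_{k\in\mathbb Z}$ is real, zero mean, jointly Gaussian and stationary. Moreover, $R=E\{X_kX_k^T\}>0$ and $n\ge3$.

Multiplying all data by a constant does not change (2.1), so we normalize $\operatorname{tr}R=1$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $H$ for conjugate transposition. The letters $c,C$ denote positive constants that do not depend on $k$. The notation $f_k\asymp g_k$ means that $cg_k\le f_k\le Cg_k$ for all large $k$.

Put $W^*=R^{-1}E\{d_kX_k\}$, $e_k^*=d_k-X_k^TW^*$ and $V_k=W_k-W^*$. Then

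$$V_{k+1}=A(X_k)V_k+N_k,\qquad A(x)=I-\beta\frac{xx^T}{x^Tx},\qquad N_k=\beta\frac{e_k^*X_k}{X_k^TX_k}. \tag{2.2}$$

For a sequence $x=\{x_j\}$ let $\Phi_k(x)=A(x_{k-1})\cdots A(x_0)$, and write $\Phi_k=\Phi_k(X)$. The autonomous part of (2.2) is measured by

$$\phi_k=E\{\|\Phi_k\|^2\}.$$

We call the algorithm *exponentially stable in mean square* if $\phi_k\le Ce^{-ck}$.

Let $F$ be the matrix spectral measure of the input:

$$E\{X_jX_0^T\}=\int_{-\pi}^{\pi}e^{\mathrm ij\omega}F(d\omega).$$

Denote its absolutely continuous part by $S(\omega)d\omega/2\pi$. Let $\tau_k$ be the largest eigenvalue of the $nk\times nk$ covariance matrix of $(X_0,\dots,X_{k-1})$. The sequence $\tau_k$ is nondecreasing, and $1/n\le\tau_k\le k$.

We consider three conditions, each of which implies the next.

- **(B)** $F$ is absolutely continuous and $S$ is essentially bounded.
- **(A)** The matrix $\int S(\omega)\,d\omega$ is positive definite.
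- **(N)** For every real $v\ne0$, the measure $v^TFv$ has infinite support. That is, $v^TX_k$ is not a finite sum of sinusoids.

For a tapped delay line, $X_k=(u_k,\dots,u_{k-n+1})^T$, we have $v^TFv=|\sum_lv_le^{-\mathrm il\omega}|^2\mu$, where $\mu$ is the spectral measure of $u_k$. The three conditions then say, respectively, that $\mu$ has a bounded density, that it has a nonzero absolutely continuous part, and that it has infinite support.

## III. Convergence of the Normalized LMS Algorithm

Since $\det A(x)=1-\beta$, we have $\|\Phi_k\|\ge1$ whenever $\beta\notin(0,2)$. From now on we take $0<\beta<2$ and put $b=\beta(2-\beta)$. We begin with three observations.

*Observation 1:* For real $x\neq0$ and $w$,

$$|A(x)w|^2=|w|^2-b\,(x^Tw)^2/|x|^2. \tag{3.1}$$

Thus $A(x)$ is a contraction. It fixes the vectors orthogonal to $x$, and $A(tx)=A(x)$ for $t\neq0$.

*Observation 2:* Divide the inputs $X_0,\dots,X_{k-1}$ into $m=\lfloor k/L\rfloor$ blocks of length $L$, ignoring the remainder. Let $\mathbf X_i$ be the $L\times n$ matrix whose rows are the inputs of block $i$. Put $\sigma(\mathbf X)=\min_{|v|=1}|\mathbf Xv|$ and $\eta_i=\sigma(\mathbf X_i)/\|\mathbf X_i\|_F$. Then

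$$\|\Phi_k\|^2\le\exp\Big(-\frac{b}{9L^2}\sum_{i=1}^m\eta_i^2\Big). \tag{3.2}$$

This is an excitation estimate of classical type (see, e.g., [11]). To verify it on the first block, let $p_j=X_j/|X_j|$, $w_{j+1}=A(X_j)w_j$ and $r_j=p_j^Tw_j$. Then $|p_j^Tw_0|\le|r_j|+\beta\sum_{l<j}|r_l|$, so

$$\eta_1^2|w_0|^2\le\sum_{j<L}(p_j^Tw_0)^2\le(1+\beta L)^2\sum_{j<L}r_j^2\le9L^2\sum_{j<L}r_j^2.$$

By (3.1), $|w_L|^2=|w_0|^2-b\sum_{j<L}r_j^2$. Multiplying the resulting bounds over the blocks gives (3.2).

*Observation 3:* Let $\nu=\operatorname{tr}F$ and $\nu_k=\sup_\omega\nu([\omega-1/k,\omega+1/k])$, with intervals taken on the circle. Appendix I shows that

$$\frac{k\nu_k}{4n}\le\tau_k\le17k\nu_k. \tag{3.3}$$

Hence $\tau_k$ is bounded if and only if (B) holds.

We can now state the main result.

*Proposition 3.1:* Let Assumption 1 hold and let $0<\beta<2$.

a) There is $c_1>0$, depending only on $n$ and $\beta$, such that for all $k\ge1$

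$$\phi_k\ge\exp\big(-c_1k\tau_k^{-1/3}\big). \tag{3.4}$$

b) Under (A) there is $c_2>0$, depending only on $F$, such that for all $k\ge1$

$$\phi_k\le3\exp\Big(-\frac{c_2bk}{1+\sqrt{b\tau_k}}\Big). \tag{3.5}$$

c) The algorithm is exponentially stable in mean square if and only if (B) holds.

d) We have $\phi_k=O(k^{-r})$ for every $r>0$ if and only if (N) holds.

Since $\|\Phi_k\|\le1$, the moment $E\{\|\Phi_k\|^p\}$ lies between $\phi_k$ and $\phi_k^{p/2}$. Parts c) and d) therefore hold for every moment order $p>0$.

The idea behind a) is that a spectral peak makes a large sinusoidal excursion of the input relatively likely. A sinusoid occupies at most two directions, and the normalization suppresses adaptation in all others. The difficulty is that many small perturbations can turn the weight error into the excited directions. The first lemma shows that this does little harm on average over the size of the perturbation.

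*Lemma 3.1:* Let $h_j\ne0$ and $x_j$, $0\le j<k$, be real vectors, and suppose $\|\Phi_k(h)\|\ge1/2$. Then

$$\int_0^1\log\frac1{\|\Phi_k(h+tx)\|}\,dt\le C_\beta\Big[1+\sum_{j<k}\log\Big(1+\frac{|x_j|^2}{|h_j|^2}\Big)\Big],$$

where $C_\beta$ depends only on $\beta$.

The second lemma constructs the excursion. Let $\mathcal H$ be the closed complex linear span, in $L^2$, of the entries of all $X_j$.

*Lemma 3.2:* Let $0<\delta\le1/(50k)$ and $J=[\omega_0-\delta,\omega_0+\delta]$, with $\nu(J)>0$. There exist $\alpha\ge\sqrt{\nu(J)/n}$ and $\zeta\in\mathcal H$, with $E\{|\zeta|^2\}\le2$, such that the vectors $a_j=e^{-\mathrm ij\omega_0}E\{X_j\bar\zeta\}$ have the following properties.

1. $|a_{j+1}-a_j|\le6\alpha\delta/5$ for all integers $j$.
2. $|a_j|\ge\alpha/6$ for $0\le j\le k$.
3. $\|\Phi_k(h)\|\ge1/2$ for every choice of nonzero real vectors $h_j\in\operatorname{span}\{\operatorname{Re}a_j,\operatorname{Im}a_j\}$.

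The lemmas are proved in Appendices II and III.

*Proof of Proposition 3.1:*

*Part a).* Take $\zeta$ from Lemma 3.2. For $s>0$ and real $\theta$, put

$$\xi=s\operatorname{Re}(e^{\mathrm i\theta}\bar\zeta),\qquad h_j=E\{\xi X_j\}=s\operatorname{Re}\big(e^{\mathrm i(\theta+j\omega_0)}a_j\big). \tag{3.6}$$

Then $E\{\xi^2\}\le2s^2$. For any $a\in\mathbb C^n$ we have $|\operatorname{Re}(e^{\mathrm i\psi}a)|^2=\frac12[|a|^2+\operatorname{Re}(e^{2\mathrm i\psi}a^Ta)]$. Since $|a^Ta|\le|a|^2$, this gives

$$|\operatorname{Re}(e^{\mathrm i\psi}a)|^2\ge\tfrac12|a|^2\cos^2(\psi+\psi_a) \tag{3.7}$$

for some phase $\psi_a$. In particular, $h_0,\dots,h_{k-1}$ are all nonzero except at finitely many $\theta$ modulo $2\pi$. We exclude these values.

We use the Gaussian shift formula, as is customary in persistence problems (see, e.g., [12]). For $f\ge0$ and $t>0$ it reads

$$E\{f(X)\}=E\Big\{f(X+h/t)\exp\Big(-\frac{\xi}{t}-\frac{E\{\xi^2\}}{2t^2}\Big)\Big\}.$$

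Apply it to $f=\|\Phi_k(\cdot)\|^2$, and note that $\Phi_k(X+h/t)=\Phi_k(h+tX)$. For $1/2\le t\le1$, Jensen's inequality yields

$$-\log\phi_k\le4s^2+2E\Big\{\log\frac1{\|\Phi_k(h+tX)\|}\Big\}.$$

The logarithm on the right is nonnegative for every real $t$. We average over $t\in[1/2,1]$ and apply Lemma 3.1, whose hypothesis follows from Lemma 3.2. By concavity of the logarithm and $E\{|X_j|^2\}=1$,

$$-\log\phi_k\le4s^2+4C_\beta\Big[1+\sum_{j<k}\log(1+|h_j|^{-2})\Big]. \tag{3.8}$$

Next we average over $\theta$. By (3.7), $|h_j|^2\ge s^2\alpha^2\cos^2(\theta+\theta_j)/72$ for suitable phases $\theta_j$. Also, for $y\ge0$,

$$\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\frac{y^2}{\cos^2\theta}\Big)d\theta=2\log\big(y+\sqrt{1+y^2}\big)\le2y.$$

Therefore

$$-\log\phi_k\le4s^2+4C_\beta\Big[1+\frac{17k}{s\alpha}\Big].$$

Choose $\delta=1/(50k)$, and choose $\omega_0$ so that $\nu(J)\ge\nu_{50k}/2$. By (3.3) and the monotonicity of $\tau_k$, we have $\alpha^2\ge\tau_k/(1700nk)$. Taking $s=(k/\alpha)^{1/3}$ and using $k\tau_k^{-1/3}\ge1$ proves (3.4).

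*Part b).* By (A) we can choose $M$ so that the measure

$$F_1(d\omega)=S(\omega)\mathbf 1_{\{\|S(\omega)\|\le M\}}\,d\omega/2\pi$$

has total mass $R_1>0$. In distribution, $X=Y+Z$, where $Y$ and $Z$ are independent real stationary Gaussian sequences with spectral measures $F_1$ and $F-F_1$. The covariance matrix of any finite stretch of $Y$ has norm at most $M$.

Let $\mathbf Y$ be a block of $Y$ of length $L$. Let $\Pi$ be any deterministic orthogonal projection in $\mathbb R^L$ whose kernel has dimension at most $n$. Then

$$\sigma(\Pi\mathbf Y)^2\ge L\lambda_{\min}(R_1)-\|\mathbf Y^T\mathbf Y-LR_1\|_F-\|(I-\Pi)\mathbf Y\|_F^2.$$

By the Gaussian fourth-moment formula, each entry of $\mathbf Y^T\mathbf Y$ has variance at most $2LM^2$. The two subtracted terms thus have expectations at most $nM\sqrt{2L}$ and $n^2M$. Fix $L$ so that

$$L\lambda_{\min}(R_1)\ge4+2\big(nM\sqrt{2L}+n^2M\big).$$

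By Markov's inequality, $\sigma(\Pi\mathbf Y)\ge2$ with probability at least $1/2$. Hence $E\{\sigma(\Pi\mathbf Y)\}\ge1$, uniformly in $\Pi$.

Let $k\ge L$ and condition on $Z$. Let $\Pi_i$ project onto the orthogonal complement of the column space of the block $\mathbf Z_i$. Then

$$\sigma(\mathbf X_i)\ge\sigma(\Pi_i\mathbf X_i)=\sigma(\Pi_i\mathbf Y_i).$$

The sum $\sum_{i\le m}\sigma(\Pi_i\mathbf Y_i)$ has conditional mean at least $m$. It is $\sqrt m$-Lipschitz in the entries of $Y$, and hence $\sqrt{mM}$-Lipschitz as a function of a standard Gaussian vector.

An $\ell$-Lipschitz function of a standard Gaussian vector falls $y$ or more below its mean with probability at most $e^{-y^2/(2\ell^2)}$ [13, Theorem 5.6]. Consequently,

$$\Pr\Big\{\sum_{i\le m}\sigma(\mathbf X_i)\le m/2\Big\}\le e^{-m/(8M)}. \tag{3.9}$$

Now let $Q=\sum_{j<k}|X_j|^2$. The covariance of $(X_0,\dots,X_{k-1})$ has eigenvalues $\lambda_l\in[0,\tau_k]$ with sum $k$. Thus

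$$E\{e^{Q/(4\tau_k)}\}=\prod_l\Big(1-\frac{\lambda_l}{2\tau_k}\Big)^{-1/2}\le e^{k/(2\tau_k)},$$

and so

$$\Pr\big\{Q\ge(2+\sqrt{b\tau_k})k\big\}\le\exp\Big(-\frac k4\sqrt{b/\tau_k}\Big). \tag{3.10}$$

Outside the events in (3.9) and (3.10), the Cauchy–Schwarz inequality and $m\ge k/(2L)$ give

$$\sum_{i\le m}\eta_i^2\ge\frac{(\sum_i\sigma(\mathbf X_i))^2}{Q}\ge\frac{k}{16L^2(2+\sqrt{b\tau_k})}.$$

Together with (3.2) and $b\le1$, this proves (3.5) with $c_2=\min\{1/(16LM),\,1/(288L^4)\}$. For $k<L$ the right side of (3.5) exceeds one, so the bound holds there too.

*Part c).* Under (B), condition (A) holds and $\tau_k$ is bounded, so (3.5) is an exponential bound. If (B) fails, then $\tau_k\to\infty$, and (3.4) gives $k^{-1}\log\phi_k\to0$.

*Part d).* Assume (N) and fix $L>2n$. A nonzero trigonometric polynomial has finitely many zeros. Hence $\mathbf X_1v$ has a nonsingular covariance for every unit vector $v$. By compactness,

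$$\Pr\{|\mathbf X_1v|\le y\}\le Cy^L$$

uniformly in $v$, where the constants may now depend on $L$.

For $0<\varepsilon\le1$, take an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^n$ points. If $\eta_1\le\varepsilon$ and $\|\mathbf X_1\|_F\le\varepsilon^{-1/2}$, some point of the net satisfies $|\mathbf X_1v|\le2\sqrt\varepsilon$. Since $\|\mathbf X_1\|_F$ has a finite $L$th moment,

$$\Pr\{\eta_1\le\varepsilon\}\le C\varepsilon^{L/2-n}. \tag{3.11}$$

Take $\varepsilon=k^{-1/4}$. By stationarity and Markov's inequality, at least half of the blocks have $\eta_i>\varepsilon$, except with probability $2C\varepsilon^{L/2-n}$. Thus (3.2) gives, for $k\ge L$,

$$\phi_k\le Ck^{-(L/2-n)/4}+e^{-c\sqrt k}.$$

As $L$ is arbitrary, the decay is faster than every power.

Conversely, suppose $v^TFv$ is supported on a finite set $\Omega=-\Omega$ for some $v\ne0$. Write $X=Y+Z$, where $Y$ is the spectral component on $\Omega$. The two parts are independent, and $v^TZ_j=0$. If $Z$ vanishes identically, then $X$ is a finite sum of independent vector sinusoids. In that case let $Z$ instead be one nonzero sinusoid, and let $Y$ be the sum of the others. Since $n\ge3$, in either case there is a unit vector $w$, possibly depending on $Z$, that is orthogonal to every $Z_j$.

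The sequence $Y$ is a linear combination of finitely many, say $r$, independent standard normal variables, with coefficients bounded in time. Hence $\Pr\{\sup_j|Y_j|\le\varepsilon\}\ge c\varepsilon^r$ for $0<\varepsilon\le1$. Also $\Pr\{|Z_j|\le y\}\le Cy$. So there is $c_0\in(0,1]$ such that $\min_{j<k}|Z_j|\ge c_0/k$ with probability at least $1/2$.

Take $\varepsilon=c_0/(5k^2)$. On the intersection of these two independent events, $|w^TX_j|/|X_j|\le1/(4k)$ for all $j<k$. Therefore

$$|\Phi_kw-w|\le\sum_{j<k}|A(X_j)w-w|\le\tfrac12,$$

and $\phi_k\ge ck^{-2r}$. ∎

We now restore the forcing term. Let $C_k=E\{V_kV_k^T\}$, and let $\epsilon_k=E\{(d_k-X_k^TW_k)^2\}$ be the mean square error (mse).

*Proposition 3.2:* Let Assumption 1 and (N) hold, and let $0<\beta<2$. Then (2.2) has a stationary solution $\bar V_k$ with the following properties.

a) For each $1\le q<n$, we have $\bar V_0\in L^q$, and there is $\kappa=\kappa(q,n)>0$ such that

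$$\|V_k-\bar V_k\|_{L^q}\le C(1+|V_0|)\,\phi_k^\kappa.$$

If $E\{(e_0^*)^2\}>0$, then $E\{|\bar V_0|^n\}=\infty$.

b) The quantities $E\{V_k\}$, $C_k$ and $\epsilon_k$ converge to finite limits that do not depend on $W_0$. The errors are $O(\phi_k^\kappa)$ for some $\kappa>0$.

c) The convergence of $C_k$ is exponential for every $W_0$ if and only if (B) holds.

*Proof:* As in [2], $e_k^*$ and $X_k$ are uncorrelated and jointly Gaussian, hence independent. The density of $X_k$ is bounded, and bounded below near the origin, so $E\{|X_k|^{-q}\}<\infty$ exactly when $q<n$. Thus $N_k\in L^q$ for $q<n$, while $N_k\notin L^n$ if $e_k^*$ has positive variance. Define

$$\bar V_k=\sum_{l\ge0}A(X_{k-1})\cdots A(X_{k-l})\,N_{k-l-1},$$

where the empty product is $I$.

Choose $q<q'<n$, and put $1/p=1/q-1/q'$ and $\kappa=1/\max(p,2)$. By Hölder's inequality and stationarity, the $l$th term has $L^q$ norm at most $\phi_l^\kappa\|N_0\|_{L^{q'}}$. The series converges by Proposition 3.1 d), and its sum is a stationary solution of (2.2).

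Since $V_k-\bar V_k=\Phi_k(V_0-\bar V_0)$, another application of Hölder's inequality gives the estimate in a). If $\bar V_0$ belonged to $L^n$, so would $N_0=\bar V_1-A(X_0)\bar V_0$. This proves a). Part b) follows by taking $q=5/2$ and using $X_k\in L^{10}$ for the mse.

For c), sufficiency follows from b) and Proposition 3.1 c). For necessity, write $C_k(v)$ for $C_k$ when $V_0=v$. The parallelogram law gives

$$\operatorname{tr}C_k(v)+\operatorname{tr}C_k(-v)-2\operatorname{tr}C_k(0)=2E\{|\Phi_kv|^2\}.$$

Sum this over an orthonormal basis. It follows that $|\operatorname{tr}C_k(v)-\operatorname{tr}C_\infty|\ge\phi_k/(2n)$ for at least one $v$ among zero and the signed basis vectors. Exponential convergence for these $2n+1$ initial values forces $\phi_k$ to decay exponentially, and (B) follows. ∎

*Remark 1:* Condition (N) cannot simply be deleted from Proposition 3.2. Take $n$ independent standard Gaussian pairs $(X_j,d_j)$ in $\mathbb R^{n+1}$ and repeat them periodically. Assumption 1 holds. By (3.2), $W_k$ converges almost surely to the solution of the $n$ equations $X_j^TW=d_j$. Each entry of this solution has a Cauchy distribution, so $E\{|W_k|\}\to\infty$ by Fatou's lemma.

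*Remark 2:* The restriction $n\ge3$ is needed in Proposition 3.1 c). For $n=2$, let $X_k$ be a standard Gaussian vector rotated through the angle $k\pi/2$. Its spectrum consists of lines, yet $\Phi_2=(1-\beta)I$.

*Remark 3:* Under (N), we have $\eta_i>0$ almost surely by (3.11). The ergodic theorem and (3.2) then give almost sure exponential decay of $\|\Phi_k\|$, as in [5]. The slower decay of $\phi_k$ is caused by rare input records.

## IV. Decay Rates in Two Special Cases

Under (A), Proposition 3.1 places $-\log\phi_k$ between constant multiples of $k\tau_k^{-1/2}$ and $k\tau_k^{-1/3}$ for large $k$. We show that each end occurs.

### A. Case 1: A Dominant Frequency

Call $\omega_0$ *dominant* if $\nu([\omega_0-1/k,\omega_0+1/k])\ge c\,\nu_k$ for all $k$.

*Proposition 4.1:* Let Assumption 1 and (A) hold, let $0<\beta<2$, and let $\omega_0$ be dominant. Suppose that $X_k$ comes from a tapped delay line, or that $\omega_0/\pi$ is rational. Then

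$$-\log\phi_k\asymp k/\sqrt{\tau_k}.$$

*Proof:* The lower bound follows from (3.5) and $1/n\le\tau_k\le k$. For the upper bound, apply Lemma 3.2 at $\omega_0$ with $\delta=1/(\ell k)$, where $\ell\ge50$ is a fixed integer chosen below. Dominance and (3.3) give $\alpha^2\ge c\tau_k/k$. We claim that, for large $k$, the phase in (3.6) can be chosen so that

$$|h_j|\ge cs\alpha,\qquad 0\le j<k. \tag{4.1}$$

Suppose $\omega_0/\pi$ is rational. Then $j\omega_0$ takes finitely many values modulo $\pi$. By (3.7), some $\theta$ gives $|\operatorname{Re}(e^{\mathrm i(\theta+j\omega_0)}a_0)|\ge c_3\alpha$ for all $j$, where $c_3>0$ depends only on $\omega_0$. Since $|a_j-a_0|\le6\alpha/(5\ell)$ for $0\le j<k$, any $\ell\ge3/c_3$ gives (4.1).

Otherwise the input is a delay line and $\sin\omega_0\ne0$. Take $\ell=50$. The delay structure implies $(a_j)_{l+1}=e^{-\mathrm il\omega_0}(a_{j-l})_1$ for $0\le l<n$. Hence

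$$a_j=(a_j)_1\,g+O(\alpha/k),\qquad g=(1,e^{-\mathrm i\omega_0},\dots,e^{-\mathrm i(n-1)\omega_0})^T,$$

and $|(a_j)_1|\ge c\alpha$ for $0\le j<k$ and large $k$. The vectors $\operatorname{Re}g$ and $\operatorname{Im}g$ are linearly independent, so $|\operatorname{Re}(zg)|\ge c|z|$ for all $z\in\mathbb C$. This proves (4.1).

Substitution in (3.8) gives $-\log\phi_k\le C[1+s^2+k/(s\alpha)^2]$. Taking $s^2=\sqrt k/\alpha$ completes the proof. ∎

Two consequences for a delay line follow from (3.3).

- Suppose $u_k$ has a spectral line and a nonzero absolutely continuous part. The frequency of the line is dominant and $\tau_k\asymp k$, so $-\log\phi_k\asymp k^{1/2}$.
- Suppose $u_k$ has a spectral density that is comparable to $\big||\omega|-\omega_0\big|^{-\rho}$ near $\pm\omega_0$ and bounded elsewhere, with $0<\rho<1$. Then $\omega_0$ is dominant and $\tau_k\asymp k^\rho$, so $-\log\phi_k\asymp k^{1-\rho/2}$.

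### B. Case 2: A Common Sinusoid in White Noise

The simulations in [2] use a common white signal observed in independent noises. We replace that signal by a Gaussian sinusoid:

$$X_k=\varrho\cos(k\omega_0+\vartheta)\,\mathbf 1+G_k. \tag{4.2}$$

Here $\mathbf 1=(1,\dots,1)^T$, the $G_k$ are independent $N(0,I)$ vectors, $\vartheta$ is uniform on $[0,2\pi)$, and $\Pr\{\varrho>y\}=e^{-y^2/2}$. All these variables are independent. We omit the constant factor that normalizes $\operatorname{tr}R$. Condition (A) holds, $\omega_0$ is dominant, and $\tau_k\asymp k$.

A number $x$ is *badly approximable* if $|qx-p|\ge c/q$ for all integers $p$ and $q\ge1$. An example is $(\sqrt5-1)/2$.

*Proposition 4.2:* Consider (4.2) with $n\ge3$ and $0<\beta<2$. If $\omega_0/\pi$ is rational, then $-\log\phi_k\asymp k^{1/2}$. If $\omega_0/\pi$ is badly approximable, then $-\log\phi_k\asymp k^{2/3}$.

*Proof:* The rational case is contained in Proposition 4.1. In the second case, (3.4) gives $-\log\phi_k\le Ck^{2/3}$, and it remains to prove the reverse inequality.

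For every integer $N\ge1$, Dirichlet's theorem provides coprime $p,q$ with $1\le q\le N$ and $|q\omega_0/\pi-p|\le1/N$. Bad approximability implies $q\ge cN$. Modulo $\pi$, any $q$ successive angles $j\omega_0+\vartheta$ lie within $\pi/N$ of the respective points of a complete grid of spacing $\pi/q$. Thus any $N$ successive indices include one with $|\cos(j\omega_0+\vartheta)|\le C/N$.

Take $N=\lceil Ck^{1/3}\rceil$ and condition on $(\varrho,\vartheta)$, with $\varrho\le k^{1/3}$. The inputs are then independent. At least $\lfloor k/N\rfloor$ of them have a mean $z\mathbf 1$ with $|z|\le1$. By continuity and compactness, each of these satisfies $E\{X_jX_j^T/|X_j|^2\}\ge c_4I$ for a fixed $c_4>0$. Applying (3.1) to each column of $\Phi_k$ gives

$$\phi_k\le e^{-k^{2/3}/2}+n(1-bc_4)^{\lfloor k/N\rfloor}\le Ce^{-ck^{2/3}}.$$

This completes the proof. ∎

Both inputs in Proposition 4.2 have $\tau_k\asymp k$. Consequently, neither the exponent $1/3$ in (3.4) nor the exponent $1/2$ in (3.5) can be improved.

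## V. Conclusion

For data satisfying Assumption 1, the gain interval $0<\beta<2$ of [2] remains the right one under time correlation. The input spectrum decides the type of convergence. Decay is exponential exactly under (B), and faster than every power exactly under (N). The latter condition also guarantees finite limits for the weight mean, the weight covariance and the mse.

Under (A), the rate bounds have the best possible exponents in terms of $\tau_k$. Their constants have not been optimized, and for independent inputs the formulas of [2]–[4] remain more precise. We have not evaluated the steady-state limits.

## Appendix I

We prove (3.3). Let $T_k$ be the covariance matrix of $(X_0,\dots,X_{k-1})$. For $y=(y_0,\dots,y_{k-1})\in\mathbb C^{nk}$, put $\hat y(\omega)=\sum_jy_je^{-\mathrm ij\omega}$. Then

$$y^HT_ky=\int\hat y^HF(d\omega)\hat y\le\int|\hat y|^2d\nu.$$

Divide the circle into $4k$ equal half-open arcs. Each has $\nu$-measure at most $\nu_k$. On each arc $J$, as in Gallagher's proof of the large sieve inequality [14],

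$$\sup_J|\hat y|^2\le\frac{2k}{\pi}\int_J|\hat y|^2d\omega+2\int_J|\hat y|\,|\hat y'|\,d\omega.$$

Sum over the arcs and use Parseval's identity and the Cauchy–Schwarz inequality. This gives $y^HT_ky\le(4+4\pi)k\nu_k|y|^2$, which proves the upper bound.

For the lower bound, let $y_j$ be $e^{\mathrm ij\omega_0}$ times the $l$th coordinate vector. On $J=[\omega_0-1/k,\omega_0+1/k]$ we have $|\hat y|\ge k\cos1\ge k/2$. Hence $k\tau_k\ge k^2F_{ll}(J)/4$. Summing over $l$ and taking the supremum over $\omega_0$ completes the proof.

## Appendix II

We prove Lemma 3.1 by making $t$ complex. The use of subharmonicity to bound matrix products from below goes back to Herman [15]; see also Sorets and Spencer [16].

We first record a standard minimum modulus estimate. Suppose $g$ is analytic near the disk $|t|\le4$, with $|g|\le B$ on that disk and $g(0)\neq0$. Then

$$\int_0^1\log\frac B{|g(t)|}\,dt\le5\log\frac B{|g(0)|}. \tag{II.1}$$

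Indeed, by the Poisson–Jensen formula, $\log(B/|g|)$ is the sum of a nonnegative harmonic function and the Green functions

$$G(t,a)=\log\frac{|16-\bar at|}{4|t-a|}$$

at the zeros $a$ of $g$ in the open disk. Harnack's inequality on $|t|<2$ bounds the harmonic term, and each term with $|a|\ge2$, by three times its value at zero when $0\le t\le1$. For $|a|<2$ we have

$$\int_0^1G(t,a)\,dt\le\log\tfrac92+1+\log2\le5\log2\le5G(0,a).$$

Summation proves (II.1).

Next we bound $A(z)=I-\beta zz^T/z^Tz$ for complex $z$ with $z^Tz\ne0$. The matrix $zz^T/z^Tz$ is a rank-one idempotent. It can therefore be written as $e(e+f)^H$, where $|e|=1$ and $f\perp e$. Computing its norm gives

$$|f|^2=\frac{|z|^4}{|z^Tz|^2}-1\le\frac{4|\operatorname{Re}z|^2|\operatorname{Im}z|^2}{|z^Tz|^2}.$$

For $w=\lambda e+w'$ with $w'\perp e$, we have $A(z)w=[(1-\beta)\lambda-\beta f^Hw']e+w'$. Since $(1-\beta)^2+b=1$, the Cauchy–Schwarz inequality gives

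$$|(1-\beta)\lambda-\beta f^Hw'|^2\le|\lambda|^2+\beta^2|f|^2|w'|^2/b.$$

Thus

$$\|A(z)\|^2\le1+\frac\beta{2-\beta}\cdot\frac{4|\operatorname{Re}z|^2|\operatorname{Im}z|^2}{|z^Tz|^2}. \tag{II.2}$$

Now put $r_j=|x_j|/|h_j|$, $D=\sum_j\log(1+r_j^2)$ and $z_j=h_j+tx_j$. The quadratic polynomial $q_j(t)=z_j^Tz_j/|h_j|^2$ factors as

$$q_j(t)=(1-\omega_jt)(1-\bar\omega_jt),\qquad|\omega_j|=r_j.$$

Consider two cases for $|t|\le4$.

If $r_j\le1/8$, then $|q_j|\ge1/4$, $|\operatorname{Re}z_j|\le3|h_j|/2$ and $|\operatorname{Im}z_j|\le4r_j|h_j|$. So $A(z_j)$ is analytic, and (II.2) gives

$$\|A(z_j)\|^2\le1+2304\,\frac{\beta}{2-\beta}\,r_j^2.$$

If $r_j>1/8$, then $q_jA(z_j)$ is a matrix polynomial of norm at most $3(1+4r_j)^2$.

In both cases the logarithm of the bound is at most $C\log(1+r_j^2)$, with $C$ depending only on $\beta$. Choose real unit vectors $u,v$ with $u^T\Phi_k(h)v\ge1/2$, and set

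$$g(t)=u^T\Phi_k(h+tx)v\prod_{j:\,r_j>1/8}q_j(t).$$

This function is analytic near $|t|\le4$. It satisfies $|g(0)|\ge1/2$ and $|g|\le B:=e^{CD}$ on that disk. For all but finitely many $t\in[0,1]$, since $B\ge1$,

$$\log\frac1{\|\Phi_k(h+tx)\|}\le\log\frac B{|g(t)|}+2\sum_{j:\,r_j>1/8}\log(1+r_j).$$

The last sum is at most an absolute constant times $D$. Integrating and applying (II.1) proves the lemma. ∎

## Appendix III

We prove Lemma 3.2. Let $U$ be the unitary time shift on $\mathcal H$, so that $UX_j=X_{j+1}$ entrywise. Let $\mathcal H_J$ be its spectral subspace for the arc $J$. Norms of elements of $\mathcal H$ are $L^2$ norms. For $\zeta\in\mathcal H_J$ define

$$a(\zeta)=E\{X_0\bar\zeta\},\qquad K(\zeta)=\operatorname{Im}\big(a(\zeta)a(\zeta)^H\big),$$

with the imaginary part taken entrywise.

Let $\alpha$ and $\gamma$ be the maxima of $|a(\zeta)|$ and $\|K(\zeta)\|$ on the unit ball of $\mathcal H_J$. They are attained, at $\zeta'$ and $\zeta''$ say, because $a$ has finite rank. The projection of the $l$th entry of $X_0$ onto $\mathcal H_J$ has squared norm $F_{ll}(J)$. Testing with these projections gives $\alpha^2\ge\max_lF_{ll}(J)\ge\nu(J)/n$.

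The map $K$ is quadratic over the reals. By polarization and the parallelogram law, its symmetric bilinear form satisfies

$$\|K(\zeta,\tilde\zeta)\|\le\gamma\|\zeta\|\,\|\tilde\zeta\|.$$

Take $\zeta=\zeta''\pm\zeta'/5$, with the sign chosen so that $|a(\zeta)|\ge\alpha/5$. Then

$$\|\zeta\|\le\tfrac65,\qquad\|K(\zeta)\|\ge\big(1-\tfrac25-\tfrac1{25}\big)\gamma=\tfrac{14}{25}\gamma.$$

Put $\zeta_j=e^{\mathrm ij\omega_0}U^{-j}\zeta\in\mathcal H_J$ and $K_j=K(\zeta_j)$. Then $a(\zeta_j)=a_j$ and $\|\zeta_j\|=\|\zeta\|$. The spectral theorem gives $\|\zeta_{j+1}-\zeta_j\|\le\delta\|\zeta\|$. Hence

$$|a_{j+1}-a_j|\le\tfrac65\alpha\delta,\qquad\|K_{j+1}-K_j\|\le3\gamma\delta.$$

Since $k\delta\le1/50$, we obtain $|a_j|\ge\alpha/6$ and $\|K_j\|\ge\gamma/2$ for $0\le j\le k$. This proves properties 1 and 2.

Let $E_j=\operatorname{span}\{\operatorname{Re}a_j,\operatorname{Im}a_j\}\subset\mathbb R^n$, and let $P_j$ be the orthogonal projection onto $E_j$. We claim that, for $0\le j<k$,

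$$v\perp E_j\quad\Longrightarrow\quad|P_{j+1}v|\le8\delta|v|. \tag{III.1}$$

Suppose first that $\gamma>0$. Then $K_j$ is a real skew-symmetric matrix of rank two with range $E_j$, so $|K_jv|=\|K_j\|\,|P_jv|$ for every real $v$. For $v\perp E_j$ it follows that

$$|P_{j+1}v|=\frac{|(K_{j+1}-K_j)v|}{\|K_{j+1}\|}\le6\delta|v|.$$

If $\gamma=0$, every $a_j$ is a complex multiple of a real vector. For $v\perp E_j$ we then have

$$|P_{j+1}v|=\frac{|v^T(a_{j+1}-a_j)|}{|a_{j+1}|}\le\tfrac{36}5\delta|v|.$$

This proves (III.1).

Since $n\ge3$, there is a unit vector $v_0\perp E_0$. Define $v_{j+1}=(I-P_{j+1})v_j$. By (III.1), $|v_{j+1}-v_j|\le8\delta$. For nonzero $h_j\in E_j$, the contraction $A(h_j)$ fixes $v_j$. Induction therefore gives $|\Phi_k(h)v_0-v_k|\le8k\delta$. Finally,

$$|\Phi_k(h)v_0|\ge1-16k\delta>\tfrac12,$$

which is property 3. ∎
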